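# A Short Proof of Uniform Convergence for Interpretable Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal stopping, one observes a stochastic system and chooses the moment at which to collect a state-dependent reward. Ciocan and Mišić proposed making this choice with a binary tree fitted to sampled trajectories. They proved that sample average rewards converge almost surely to expected rewards, uniformly over trees of bounded depth. Their proof covers the split points with a net and estimates the effect of perturbing them, while the standard alternative goes through symmetrization. We give a short proof that does neither. On a set of trees that the sample cannot tell apart, the events that the individual trees are overvalued are nested, so the whole set costs no more in a union bound than a single tree. The only probabilistic tools are Hoeffding's inequality and the Borel–Cantelli lemma. The proof needs neither a bounded state space nor a smooth state distribution, and it gives an explicit finite-sample bound.

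## 1. Introduction

We study the following optimal stopping problem. A decision maker observes a randomly evolving state over finitely many periods. In each period she may stop and collect a reward that depends on the current state, or wait in the hope of a better one. She seeks a policy with the largest expected reward. Exercising a Bermudan option and accepting an organ for transplantation are both decisions of this kind.

Policies obtained by dynamic programming can be hard to explain. Ciocan and Mišić (2022) therefore proposed representing the policy by a small binary tree, chosen to maximize the average reward over a sample of trajectories. Their Theorem 1 is the statistical justification for this sample average approximation (SAA). It says that, almost surely, the sample average reward converges to the expected reward uniformly over all trees of a given maximum depth.

The difficulty is that the split points of a tree are real numbers, so there are uncountably many trees to control. A finite sample distinguishes only polynomially many of them. This does not settle the matter, because two trees that act identically on the sample can have different expected rewards. Existing arguments either estimate that difference or replace the expectation by an average over a second sample.

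Neither step is necessary. If several trees have the same sample reward and the sample overvalues one of them, then it also overvalues each of them whose expected reward is lower. The overvaluation events are therefore nested, and it does not matter how the expected reward varies from tree to tree.

This observation leads to two contributions.

1. **A short proof of uniform convergence.** We prove the convergence theorem of Ciocan and Mišić in full, by a count, the nesting observation and Hoeffding's inequality. The complete argument is in Section EC.1.
2. **Weaker assumptions and an explicit bound.** Of the three assumptions of the original theorem, we keep only the boundedness of the reward. The resulting bound also lets the depth grow with the sample. Together with a brief proof of their approximate optimality theorem, it shows that SAA trees of slowly growing depth are asymptotically optimal.

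Section 2 discusses earlier work. Section 3 sets out the model, states the results and compares the available proofs. Section 4 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature review

Three lines of work bear on our argument.

**Covering and bracketing.** Ciocan and Mišić (2022) place a finite net on the split points. They bound the change in both the expected and the sample reward when a tree is moved to the net, and then apply the strong law of large numbers. This is close to the bracketing method of Blum (1955) and DeHardt (1971). Guan and Mišić (2022) prove a related convergence theorem for randomized linear policies, whose rewards are smooth in the parameters. Our proof differs from covering arguments in that it never estimates the difference between the rewards of two nearby policies.

**Vapnik–Chervonenkis (VC) theory.** Egloff (2005) and Belomestny (2011) apply empirical process methods to optimal stopping. Goel et al. (2017) give a uniform deviation bound for any class of stopping policies of finite VC dimension, and Nguyen et al. (2026) treat general SAA problems with discontinuous objectives. Trees of bounded depth have finite VC dimension, so distribution-free convergence also follows from this theory, and we do not claim that conclusion as new. The work is then done by inequalities in the tradition of Vapnik and Chervonenkis (1971), which rest on symmetrization. Wu and Rus (2026, Appendix F.2) give a compact symmetrization argument for stopping rules. We use neither these inequalities nor symmetrization.

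**Conditioning on a few observations.** The closest precedents for our method describe an object by a few sample points, condition on those points, and apply a tail bound to the rest. Devroye (1977) uses this idea for multivariate empirical distribution functions. It appears as "fingering" in Devroye et al. (1996, Chapters 4 and 12), and it underlies sample compression (Littlestone and Warmuth 1986, David et al. 2016). We borrow it from these sources. It is also well known that split points can be moved to observed values without changing how a tree acts on the sample; see, for example, Xu et al. (2026).

Applied directly, these ideas control the trees whose split points are observed values, whereas the theorem concerns every tree. For a distribution function, monotonicity closes this gap, but the reward of a tree need not be monotone in its split points. The step we add is to close the gap by nesting.

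## 3. Problem definition

Sections 3.1–3.3 recall the model of Ciocan and Mišić (2022), largely in their notation. Section 3.4 states the convergence theorem, and Section 3.5 compares its proofs. Section 3.6 treats approximate optimality.

### 3.1. Optimal stopping model

Write $[N]=\{1,\dots,N\}$. The states $\mathbf x(1),\dots,\mathbf x(T)$ form a stochastic process in $\mathcal X\subseteq\mathbb R^n$, started at a fixed state $\bar{\mathbf x}$. The process need not be Markovian. Stopping in period $t$ earns $\beta^{t-1}g(t,\mathbf x(t))$, where $\beta\in(0,1]$ is a discount factor.

A policy is a map $\pi:[T]\times\mathcal X\to\{\mathbf{stop},\mathbf{go}\}$. We take $\mathcal X$, $g$ and all policies to be Borel. Let $\tau_\pi$ be the first period in which $\pi$ prescribes $\mathbf{stop}$. The reward and the value of $\pi$ are

$$R^\pi=\beta^{\tau_\pi-1}g(\tau_\pi,\mathbf x(\tau_\pi)),\qquad J^\pi=\mathbb E[R^\pi],$$

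with $R^\pi=0$ if $\pi$ never stops. We suppress the dependence on $\bar{\mathbf x}$.

### 3.2. Sample average approximation

Let $(\mathbf x(\omega,t))_{t\in[T]}$, for $\omega=1,2,\dots$, be independent copies of the process, and let $R^\pi_\omega$ be the reward of $\pi$ on trajectory $\omega$. The first $\Omega$ trajectories give the estimate

$$\hat J^\pi=\frac1\Omega\sum_{\omega=1}^{\Omega}R^\pi_\omega .$$

### 3.3. Tree policies

A tree policy is given by a finite binary tree. Each split $s$ has a variable index $v(s)\in[n]$ and a split point $\theta(s)\in\mathbb R$. A state moves to the left child of $s$ if the query $x_{v(s)}\le\theta(s)$ is true, and to the right child otherwise. The leaf that it reaches specifies the action.

Let $\Pi_{\rm tree}(d)$ be the class of tree policies of depth at most $d$. These classes increase with $d$, so we may take $d\ge1$. A leaf can be replaced by a split whose two children carry that leaf's action. Every policy in $\Pi_{\rm tree}(d)$ can therefore be written on the complete tree of depth $d$, which has

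$$K=2^d-1$$

splits and $K+1$ leaves. We call a choice of variable indices and leaf actions on this tree a *shape*. There are $n^K2^{K+1}$ shapes, and a policy is specified by a shape and a vector $\boldsymbol\theta\in\mathbb R^K$.

### 3.4. Convergence of tree policy SAA problem

We need only one condition, which is Assumption 2 of Ciocan and Mišić (2022).

**Assumption 1.** *The function $g$ takes its values in $[0,G]$ for some constant $G>0$.*

Denote the largest estimation error over the class by

$$D_\Omega(d)=\sup_{\pi\in\Pi_{\rm tree}(d)}\bigl|\hat J^\pi-J^\pi\bigr|.$$

The first assertion below is the conclusion of their Theorem 1.

**Theorem 1.** *Let Assumption 1 hold, and let $d\ge1$ and $\epsilon>0$. Almost surely, there is a finite $\Omega_0$ such that $|\hat J^\pi-J^\pi|\le\epsilon$ for every $\Omega\ge\Omega_0$ and every $\pi\in\Pi_{\rm tree}(d)$. Moreover, whenever $\Omega\ge 4KG/\epsilon$,*

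$$\Pr\bigl[D_\Omega(d)>\epsilon\bigr]\;\le\;4\bigl(2n(2KT+1)\,\Omega^2\bigr)^K\exp\!\Bigl(-\frac{\Omega\epsilon^2}{2G^2}\Bigr).\tag{1}$$

Two features of this statement are worth noting.

(a) The law of the process is arbitrary. States may be unbounded, have atoms, or include variables that are functions of other variables. All three occur in the knock-out option experiments of Ciocan and Mišić, where the state contains the prices, the period, a knock-out indicator and the payoff. Theorem 1 applies to that model as it stands.

(b) For fixed $d$, the choice $\epsilon=G\sqrt{(4K+4)\log\Omega/\Omega}$ makes the right side of (1) of order $\Omega^{-2}$. Hence $D_\Omega(d)=O(\sqrt{\log\Omega/\Omega})$ almost surely. We have not tried to optimize this rate. Empirical process theory replaces $\log\Omega$ by $\log\log\Omega$ (see Nguyen et al. 2026).

Convergence of the optimal value, which is their Corollary 1, follows at once.

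**Corollary 1.** *Under Assumption 1, for every $d$, almost surely*

$$\sup_{\pi\in\Pi_{\rm tree}(d)}\hat J^\pi\;\longrightarrow\;\sup_{\pi\in\Pi_{\rm tree}(d)}J^\pi\qquad\text{as }\Omega\to\infty .$$

Both results are proved in Section EC.1. The observed states cut the space of split points into cells on which $\hat J$ is constant, and each cell is determined by at most $2K$ trajectories. Conditioning on those trajectories fixes the cell, and nesting lets us treat it as a single policy.

### 3.5. Comparison to existing proofs

The table lists what each route requires when no uniform law of large numbers is quoted as a black box.

| Route | Objects introduced | Steps required |
|---|---|---|
| Ciocan and Mišić | A net of split points and thin slabs around it | Perturbation lemma for $J$; perturbation lemma for $\hat J$; slab probabilities; strong law for the net and for the slabs |
| Bracketing | A quantile grid and upper and lower envelopes of the rewards | Treatment of atoms; slab probabilities; closeness of the envelopes in mean; strong law for the envelopes |
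| Symmetrization | A second sample, random signs, and the cells of the doubled sample | Symmetrization inequality; counting; conditional Hoeffding bound |
| This paper | The cells of the sample | One inclusion of events; counting; conditional Hoeffding bound |

Compared with the first two routes, our proof has no mesh to choose and no approximation error to bound. This is why the assumptions on the state disappear. Compared with the third, it keeps the counting and the tail bound, but the one-line inclusion (EC.2) replaces the second sample, the random signs and the symmetrization inequality.

### 3.6. Approximate optimality of tree policies

Ciocan and Mišić also show, in their Theorem 2, that trees can approach the optimal value $J^*=\sup_\pi J^\pi$. They assume that the period is part of the state, that the state distribution is smooth, and that an optimal policy has compact stopping regions. Besides bounded rewards, only the first of these is needed.

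**Assumption 2.** *One state variable records the period, say $x_1(t)=t/T$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $\epsilon>0$ some tree policy $\pi$ satisfies $J^*-J^\pi\le\epsilon$.*

Since (1) is explicit in the depth, the two theorems combine in the usual way.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Let $d_\Omega\to\infty$ be a deterministic sequence of depths with $2^{d_\Omega}\log\Omega/\Omega\to0$, and let $\hat\pi_\Omega$ maximize $\hat J^\pi$ over $\Pi_{\rm tree}(d_\Omega)$. Then $J^{\hat\pi_\Omega}\to J^*$ almost surely.*

A maximizer exists because $\hat J^\pi$ takes finitely many values on a given sample. The proofs are in Section EC.2.

## 4. Conclusion

Uniform convergence for tree stopping policies follows from Hoeffding's inequality and a union bound, once one notices that trees with a common sample reward have nested overvaluation events. The proof uses only that the reward is bounded and is determined by the trajectory and the answers to finitely many threshold queries. It may therefore be useful for other control problems in which threshold rules are fitted to sampled trajectories.

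## References

Belomestny D (2011) On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. *Ann. Appl. Probab.* 21(1):215–239.

Blum JR (1955) On the convergence of empiric distribution functions. *Ann. Math. Statist.* 26(3):527–529.

Ciocan DF, Mišić VV (2022) Interpretable optimal stopping. *Management Sci.* 68(3):1616–1638. arXiv:1812.07211.

David O, Moran S, Yehudayoff A (2016) On statistical learning via the lens of compression. arXiv:1610.03592.

DeHardt J (1971) Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.* 42(6):2050–2055.

Devroye L (1977) A uniform bound for the deviation of empirical distribution functions. *J. Multivariate Anal.* 7(4):594–597.

Devroye L, Györfi L, Lugosi G (1996) *A Probabilistic Theory of Pattern Recognition* (Springer).

Egloff D (2005) Monte Carlo algorithms for optimal stopping and statistical learning. *Ann. Appl. Probab.* 15(2):1396–1432.

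Goel K, Dann C, Brunskill E (2017) Sample efficient policy search for optimal stopping domains. arXiv:1702.06238.

Guan X, Mišić VV (2022) Randomized policy optimization for optimal stopping. arXiv:2203.13446.

Halmos PR (1950) *Measure Theory* (Van Nostrand).

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Littlestone N, Warmuth MK (1986) Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Nguyen HD, Westerhout J, Guo X (2026) On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2):264–280.

Wu Y, Rus V (2026) Certifying the optimality of a stopping policy. arXiv:2612.47818.

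Xu Z, Ghosh S, Tan YS (2026) On the statistical optimality of optimal decision trees. arXiv:2603.05340.

---

# Electronic companion

## EC.1. Proofs for Section 3.4

We use the inequality of Hoeffding (1963, Theorem 2) in the following form. Let $\bar Y$ be the average of $\Omega$ independent random variables with values in $[0,G]$, not necessarily identically distributed. Then, for $u>0$ and for each choice of sign,

$$\Pr\bigl[\pm(\bar Y-\mathbb E\bar Y)>u\bigr]\le \exp(-2\Omega u^2/G^2).\tag{EC.1}$$

**Proof of Theorem 1.** Let $\Omega\ge4KG/\epsilon$ and put $p=\exp(-\Omega\epsilon^2/(2G^2))$. Fix a shape, and write $J(\boldsymbol\theta)$ and $\hat J(\boldsymbol\theta)$ for the expected and sample rewards of the tree with split points $\boldsymbol\theta$.

On any given trajectory, a small enough increase in the split points changes the answer to no query. Thus $\hat J$ is continuous from the right, and by bounded convergence so is $J$. The supremum of $|\hat J-J|$ is therefore unchanged if we restrict $\boldsymbol\theta$ to $\mathbb Q^K$. We make this standard restriction from now on, which also makes all events below measurable.

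*Step 1: Each cell is determined by at most $2K$ trajectories.* Let $I\subseteq[\Omega]$. For each split $s$, the numbers $x_{v(s)}(\omega,t)$ with $\omega\in I$ and $t\in[T]$ cut the $\theta(s)$-axis into at most $|I|T+1$ intervals. Each cut point is assigned to the interval on its right. We call a product of such intervals, one for each split, an *$I$-cell*.

The function $\hat J$ is constant on every $[\Omega]$-cell, because within such a cell no query changes its answer on any observed state. Moreover, every $[\Omega]$-cell is an $I$-cell for some $I$ with $1\le|I|\le2K$: for each finite endpoint of its $K$ intervals, keep one trajectory that supplies that endpoint.

Call a set $B$ *bad* if $\hat J$ is constant on $B$ and $|\hat J(\boldsymbol\theta)-J(\boldsymbol\theta)|>\epsilon$ for some $\boldsymbol\theta\in B$. We have shown that if $\sup|\hat J-J|>\epsilon$, then some $I$-cell with $1\le|I|\le2K$ is bad.

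*Step 2: A cell costs no more than a single policy.* Fix a set $I$ with $1\le|I|\le2K$ and condition on the trajectories in $I$. The $I$-cells are now fixed sets. Let $B$ be one of them, and for $\boldsymbol\theta\in B$ define the event

$$E_{\boldsymbol\theta}=\bigl\{\hat J\text{ is constant on }B\ \text{ and }\ \hat J(\boldsymbol\theta)>J(\boldsymbol\theta)+\epsilon\bigr\}.$$

Conditionally, $\hat J(\boldsymbol\theta)$ is an average of $\Omega$ independent variables in $[0,G]$. At most $2K$ of them have been frozen and the others have mean $J(\boldsymbol\theta)$. Its conditional mean is thus within $2KG/\Omega\le\epsilon/2$ of $J(\boldsymbol\theta)$. By (EC.1) with $u=\epsilon/2$, the event $\{\hat J(\boldsymbol\theta)>J(\boldsymbol\theta)+\epsilon\}$ has conditional probability at most $p$, and hence so does $E_{\boldsymbol\theta}$.

These events are nested. Indeed, for $\boldsymbol\theta,\boldsymbol\theta'\in B$ we have $\hat J(\boldsymbol\theta')=\hat J(\boldsymbol\theta)$ on $E_{\boldsymbol\theta}$, so

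$$J(\boldsymbol\theta')\le J(\boldsymbol\theta)\quad\Longrightarrow\quad E_{\boldsymbol\theta}\subseteq E_{\boldsymbol\theta'} .\tag{EC.2}$$

Any finite union of them is therefore one of them, and so their countable union has conditional probability at most $p$. The same argument applies to deviations $\hat J(\boldsymbol\theta)<J(\boldsymbol\theta)-\epsilon$, with the order of nesting reversed. Thus $B$ is bad with conditional probability at most $2p$.

*Step 3: Union bound.* Sum over the at most $(2KT+1)^K$ $I$-cells and average over the trajectories in $I$. The probability that some $I$-cell is bad is then at most $(2KT+1)^K\cdot2p$. There are at most $\Omega^{2K}$ sets $I$ and $n^K2^{K+1}$ shapes, so

$$\Pr\bigl[D_\Omega(d)>\epsilon\bigr]\le n^K2^{K+1}\cdot\Omega^{2K}\cdot(2KT+1)^K\cdot2p .$$

This is (1). The bound is summable in $\Omega$, so by the Borel–Cantelli lemma, almost surely $D_\Omega(d)\le\epsilon$ for all large $\Omega$. $\square$

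**Proof of Corollary 1.** The two suprema differ by at most $D_\Omega(d)$. Applying Theorem 1 with $\epsilon=1,\tfrac12,\tfrac13,\dots$ shows that $D_\Omega(d)\to0$ almost surely. $\square$

## EC.2. Proofs for Section 3.6

The next proof combines the grafting of trees used by Ciocan and Mišić (2022) with the classical approximation of measurable sets by a generating algebra (Halmos 1950, Section 13). We include the argument for the latter.

**Proof of Theorem 2.** Let $\mathcal S$ be the family of subsets of $\mathbb R^n$ that are stopping regions of trees. It contains the half-spaces $\{x_i\le\theta\}$. It is closed under complements, by exchanging the two actions. It is closed under finite unions, by replacing each $\mathbf{go}$ leaf of one tree with a copy of the other tree.

Define the finite measure $\nu(A)=\sum_{t=1}^T\Pr[\mathbf x(t)\in A]$, and let $\mathcal M$ consist of the Borel sets $A$ with $\inf_{S\in\mathcal S}\nu(A\triangle S)=0$. Then $\mathcal M$ contains $\mathcal S$ and inherits closure under complements and finite unions. It is also closed under countable unions, since a countable union differs from a suitable finite subunion by a set of arbitrarily small measure. Thus $\mathcal M$ is a $\sigma$-algebra containing the half-spaces above, and it contains every Borel set.

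Choose a policy $\pi'$ with $J^{\pi'}\ge J^*-\epsilon/2$. By Assumption 2, $\pi'$ prescribes $\mathbf{stop}$ exactly when the current state lies in the Borel set

$$A=\bigcup_{t\in[T]}\bigl\{\mathbf x\in\mathcal X: x_1=t/T,\ \pi'(t,\mathbf x)=\mathbf{stop}\bigr\}.$$

Take a tree policy $\pi$ whose stopping region $S$ satisfies $\nu(A\triangle S)\le\epsilon/(2G)$. Outside an event of probability at most $\epsilon/(2G)$, the two policies agree in every period and earn the same reward. On that event their rewards differ by at most $G$. Hence $J^\pi\ge J^{\pi'}-\epsilon/2\ge J^*-\epsilon$. $\square$

**Proof of Corollary 2.** Fix $\epsilon>0$ and put $K=2^{d_\Omega}-1$. Since $K\log\Omega=o(\Omega)$, the condition $\Omega\ge4KG/\epsilon$ eventually holds, and the factor in front of the exponential in (1) is $e^{o(\Omega)}$. The bound is therefore summable for every $\epsilon$, so $D_\Omega(d_\Omega)\to0$ almost surely. Because $\hat\pi_\Omega$ maximizes $\hat J^\pi$,

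$$J^*\;\ge\;J^{\hat\pi_\Omega}\;\ge\;\sup_{\pi\in\Pi_{\rm tree}(d_\Omega)}J^\pi-2D_\Omega(d_\Omega).$$

The supremum tends to $J^*$ by Theorem 2, since $d_\Omega\to\infty$. $\square$
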